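# Counting versus Listing in Parallel Query Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether $p$ servers that shuffle a database of $M$ bits only once can count the answers to a conjunctive query more cheaply than they can list them. Beame, Koutris and Suciu showed that listing in one round takes load $\Theta(M/p^{1/\tau^*})$ on matching databases, where $\tau^*$ is the fractional vertex covering number. We let the shuffle be followed by a constant number of rounds in which the servers broadcast a vanishing fraction of $M$ in total.

For all constants $\delta>0$ and $C$, and inputs larger than a polynomial in $p$, we count exactly with expected load $O(M/p^{1-\delta})$ and $O(M/p^C)$ expected broadcast bits. This holds for acyclic queries on arbitrary databases, and for all queries on matching databases. For acyclic queries and inputs of at least $p^{cr}$ tuples, where $c$ depends on the query, load $O(rM/p)$ leaves only $O(M/2^r)$ bits to broadcast. For connected queries with $\tau^*>1$ and shuffles that route each tuple on its own, the decay can be no faster than exponential until the load reaches the order of $M/p^{1/\tau^*}$.

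We also prove two lower bounds for arbitrary messages. Without broadcasts, deciding a connected query with at least two atoms, over a large domain and with no false positives, needs load $\Omega(M/p^{1/\tau^*})$. With $o(M/p)$ broadcast bits, listing a tree-like query without unary atoms still needs this load.

## 1 Introduction

Many queries over large databases return a single number. On a shared-nothing cluster, the usual plan shuffles the relations so that the tuples of every answer meet on some server. The servers then count locally and add up their counts. The last step is almost free, so this plan costs as much as listing the answers.

Beame, Koutris and Suciu [4] determined the cost of listing in their *Massively Parallel Communication* (MPC) model. For one round on matching databases with relations of $M$ bits, the optimal load per server is $\Theta(M/p^{1/\tau^*})$. For a path of ten relations this is $M/p^{1/5}$, far above the ideal $M/p$. Their proof bounds the number of answers that a server can know, and they point out that it does not extend to queries with projections.

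A count does not require any server to know any answer. This suggests a question that does not seem to have been asked: *if the data is shuffled once, and the servers afterwards exchange only short summaries, is counting easier than listing?*

**Contributions.** We show that it is, and that $\tau^*$ disappears from the exponent of the load.

First, we count the answers with one shuffle of load $O(M/p^{1-\delta})$, followed by a constant number of broadcast rounds of total volume $O(M/p^C)$. Here $\delta$ and $C$ are arbitrary positive constants, and the input must be larger than a polynomial in $p$. The count is always correct, and the costs are expectations. The algorithm handles every acyclic query on every database, with no statistics about skew, and every query on matching databases. Earlier algorithms with near-linear load move a constant fraction of the data in each of several rounds. Ours does so only once, although it does not reduce the total number of rounds.

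Second, we study the tradeoff between the two kinds of communication. For acyclic queries on large enough inputs, replicating the data $O(r)$ times divides the broadcast volume by $2^r$. For connected queries on matching databases, our shuffle routes each tuple by hashing it. For such shuffles we prove a lower bound that is also exponential in $r$.

Third, we show that the improvement needs both the broadcasts and the restriction to counting. Without broadcasts, the bound of [4] holds even for deciding, with no false positives, whether a connected query has an answer. With short broadcasts, it continues to hold for listing tree-like queries.

| Task | Broadcast volume | Load | Reference |
|---|---|---|---|
| List | $0$ | $\Theta(M/p^{1/\tau^*})$ | [4] |
| Decide, no false positives | $0$ | $\Omega(M/p^{1/\tau^*})$ | Theorem 4.2 |
| List, tree-like query | $o(M/p)$ | $\Omega(M/p^{1/\tau^*})$ | Theorem 4.3 |
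| Count | $O(M/p^C)$ | $O(M/p^{1-\delta})$ | Theorem 3.1 |
| Count, acyclic query | $O(M/2^r)$ | $O(rM/p)$ | Theorem 3.2 |

*Table 1: The results for connected queries on matching databases. The theorems give the conditions on arities and sizes.*

**Organization.** Section 2 defines the model. Section 3 presents the algorithms, beginning with an example that contains the main idea. Section 4 proves the lower bounds, and Section 5 discusses related work.

## 2 Model

### 2.1 MPC with a Single Shuffle

There are $p$ servers with shared random bits and unlimited local computation. Every relation has at most $m$ tuples over the domain $[n]$, where $m=n^{O(1)}$ is known. We write $M=m\log n$, with logarithms to base 2. Initially each tuple is stored on one server, and the placement is even but otherwise arbitrary. An algorithm has two stages.

**Shuffle.** The servers exchange arbitrary messages in one round. The *load* $L$ is the largest number of bits that a server receives or keeps.

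**Broadcast rounds.** In each round, every server writes a self-delimiting string on a common board. The *volume* $B$ is the total length of these strings, over all servers and rounds.

A broadcast round is an ordinary MPC round of load at most $B$. When the task is counting, the first server outputs the count.

A shuffle is *oblivious* if it sends each tuple to a set of servers determined by the tuple, its relation name and the random bits, and the servers receive and keep nothing else.

**Randomization.** Our algorithms are always correct, and we bound their expected load and volume on every input. Our lower bounds, unless stated otherwise, assume hard limits on $L$ and $B$ and success probability $2/3$. By Markov's inequality they also apply, up to constant factors, to expected costs.

**Input servers.** As in [4], we prove lower bounds in the stronger model where each relation starts on its own input server. It sends at most $L$ bits to each of the $p$ servers and takes no further part.

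### 2.2 Conjunctive Queries

We fix a full conjunctive query without self-joins,
$$q(x_1,\dots,x_k)=S_1(\bar x_1),\dots,S_\ell(\bar x_\ell).$$
The atom $S_j$ has $a_j\ge1$ distinct variables, and $a=\sum_j a_j$. For $\mathbf a\in[n]^k$, we write $\mathbf a_j$ for its projection on the variables of $S_j$. All constants may depend on $q$.

A database is a *matching database* if no value occurs twice in the same attribute of a relation. If $q$ is connected, each tuple of a matching database belongs to at most one answer.

The query is *acyclic* if its atoms can be arranged in a *join tree*, in which the atoms containing any given variable form a subtree. It is *tree-like* if it is connected and $a=k+\ell-1$. The path query $L_k=S_1(x_0,x_1),\dots,S_k(x_{k-1},x_k)$ has both properties.

A *fractional edge packing* gives the atoms weights $u_j\ge0$ with total weight at most 1 at each variable. The maximum of $\sum_j u_j$ is $\tau^*$. For example, $\tau^*(L_k)=\lceil k/2\rceil$.

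### 2.3 Friedgut's Inequality

Let $f_j:[n]^{a_j}\to[0,1]$ and let $\mathbf a\in[n]^k$ be uniform. Friedgut's inequality [8], in the form used in [4, Section 3.2], states that for every fractional edge packing,
$$\mathbb E\prod_j f_j(\mathbf a_j)\le\prod_{j:u_j>0}\big(\mathbb E f_j^{1/u_j}\big)^{u_j}.$$
Since $u_j\le1$, we have $f_j^{1/u_j}\le f_j$. Hence, if every $f_j$ has mean at most $\lambda$,
$$\mathbb E\prod_j f_j(\mathbf a_j)\le\lambda^{\tau^*}.\tag{1}$$

## 3 Counting with One Shuffle

In this section we prove the following two theorems.

**Theorem 3.1 (Upper Bound).** *Fix $q$, $\delta\in(0,1)$ and $C\ge1$. There is a constant $c$ such that, for $m\ge p^c$, one can compute $|q(I)|$ with a shuffle of expected load $O(M/p^{1-\delta})$ and $O(\ell)$ broadcast rounds of expected volume $O(M/p^C)$, in each of two cases:*

1. *$q$ is acyclic and $I$ is arbitrary;*
2. *$q$ is arbitrary and $I$ is a matching database.*

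**Theorem 3.2 (Tradeoff).** *For every acyclic $q$ there is a constant $c$ with the following property. For every integer $1\le r\le p/2$ and every $m\ge p^{cr}$, one can compute $|q(I)|$ with a shuffle of expected load $O(rM/p)$ and $O(\ell)$ broadcast rounds of expected volume $O(M/2^r)$. If $q$ is connected, $\ell\ge2$ and the inputs are matching databases, the shuffle is oblivious.*

### 3.1 A First Example

Consider $q=S_1(x),S_2(x,y),S_3(y)$, for which $\tau^*=2$. Let $\alpha_x$ and $\beta_y$ be the indicators of $x\in S_1$ and $y\in S_3$. We want to compute $\sum_{(x,y)\in S_2}\alpha_x\beta_y$.

Arrange the servers in $r$ columns of $p/r$ servers, and give column $i$ two independent hash functions $h_i,h'_i$. In every column, send $S_1(x)$ to server $h_i(x)$, send $S_3(y)$ to server $h'_i(y)$, and send $S_2(x,y)$ to both. For small $r$, the three tuples of a typical answer never meet.

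Give each tuple of $S_2$ a random vector $\iota\in\{0,1\}^r$. Its *label* lists, for each $i$, the pair $(h_i(x),h'_i(y))$, reversed if $\iota_i=1$. Suppose that $(x,y)$ and $(x',y')$ have the same label and differ in $\iota_i$. Then $h_i(x)=h'_i(y')$, so one server knows the *mismatched* product $\alpha_x\beta_{y'}$.

Divide the tuples with a given label into groups, where group $b$ takes the $b$-th smallest tuple for each value of $\iota$. Every server named in the label can compute these groups. For a group with tuples $(x_e,y_e)$,
$$\sum_e\alpha_{x_e}\beta_{y_e}=\Big(\sum_e\alpha_{x_e}\Big)\Big(\sum_e\beta_{y_e}\Big)-\sum_{e\ne e'}\alpha_{x_e}\beta_{y_{e'}}.$$

Assign each term of the last sum to the first column in which the two vectors $\iota$ differ. Each server adds up all its terms, over all groups, and broadcasts one number. The two sums in parentheses are split between the two servers that the label names in the first column, so they cost four numbers per group.

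If $S_2$ is a matching with $m$ tuples, the pairs (label, $\iota$) are independent and uniform. As $m$ grows, there are therefore $(1+o(1))m/2^r$ groups. Thus replication $2r$ leaves $O(m/2^r+p)$ numbers to broadcast.

### 3.2 Evaluating a Circuit

To iterate this idea along a query, we apply it to arithmetic circuits whose wires are the input.

A *circuit* of depth $H$ and degree $D$ over a prime field $\mathbb F_Q$ has a finite set of gates. Each gate $v$ has a level in $\{0,\dots,H\}$, at most $p$ *ports*, and a polynomial $\Phi_v$ of degree at most $D$ with one variable per port. All of this is public.

The input is a set of at most $w$ *wires*, each held by one server. A wire $e$ leads from a gate $y_e$ to a port of a gate $x_e$ on the next level. The *sum* at a port is the sum of $\mathrm{val}(y_e)$ over the wires that enter it. The value $\mathrm{val}(v)$ is $\Phi_v$ applied to the port sums of $v$.

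We assume $Q>p$. We measure costs in *words* of $O(\log(Qw))$ bits, and assume that the name of a wire fits in a word. The servers *share the output* if each server $s$ knows a vector $V_s$, indexed by the gates of level $H$, such that $\sum_sV_s(v)=\mathrm{val}(v)$.

**Lemma 3.3.** *Fix $H,D\ge1$. With one shuffle and $O(H)$ broadcast rounds, the servers can share the output of a circuit at either of the following expected costs, in words.*

*(a) Load $O(rw/p)$ and volume $O(w/2^r)$, for any integer $1\le r\le p/2$, if $w\ge p^{cr}$. Here $c$ depends only on $H,D$.*

*(b) Load $O(w/p^{1-\delta})$ and volume $O(w/p^C)$, for fixed $\delta\in(0,1)$ and $C\ge1$, if $p$ is large enough and $w\ge p^c$. Here $c$ depends only on $H,D,\delta,C$.*

*If no gate has more than $\sqrt w$ incoming or outgoing wires, the shuffle sends only wires, to destinations determined by the wire and the random bits.*

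The rest of this subsection proves the lemma.

**Parameters.** We use integers $r,N,g\ge1$, $K\ge2$ and $\theta\ge0$, chosen at the end. Put
$$d=\lceil r/(HD^H)\rceil-1,\qquad G=(g+1)^H,\qquad \Gamma=2^{3rN},\qquad \Delta=\lceil\sqrt w\rceil.$$
We require
$$rK^N\le p,\qquad H\theta<N,\qquad (g+1)^{(d+1)(\theta+1)}\ge2^{7rN},\qquad w\ge p^{2(G+6)r}.\tag{2}$$
We name $rK^N$ of the servers by pairs $(i,\sigma)$, where $i\in[r]$ is the *column* and $\sigma\in[K]^N$. On a first reading one may take $N=1$ and $\theta=0$.

**Removing skew.** Suppose that a server holds more than $\Delta$ wires leaving a gate $y$. It divides them into as few batches of size at most $\Delta$ as possible. It attaches each batch to a new gate on the level of $y$, called an *out-proxy*, whose value is defined to be $\mathrm{val}(y)$.

If it holds more than $\Delta$ wires entering a gate $x$, it likewise attaches them to *in-proxies*, which have the same level and ports as $x$. Their port sums will be added to those of $x$.

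These steps are local. They create at most $4w/\Delta$ proxies, which are announced in the first broadcast round. Every gate now has at most $p\Delta$ incoming and $p\Delta$ outgoing wires.

**The shuffle.** All random choices below are independent and are read from the shared bits.

A gate $v$ of level $h$ receives a *signature*. This is an array indexed by $(i,z)\in[r]\times[N]$, whose entries are uniform strings over $[K]$ of length $g^{H-h}$. The *distance* from a server $(i,\sigma)$ to an array of strings is the number of $z\in[N]$ such that $\sigma_z$ does not occur in entry $(i,z)$.

A server *hosts* $v$ if its distance to the signature of $v$ is at most $(H-h)\theta$. The *leader* of $v$ in column $i$ is the server whose $\sigma_z$ is the first symbol of entry $(i,z)$, for every $z$. It has distance 0, so it is a host.

Let $e$ be a wire entering level $h$. Each entry in the signature of $y_e$ consists of $g$ blocks, each as long as an entry for $x_e$. Choose $\iota_e\in[g+1]^{[r]\times[N]}$ uniformly. The *label* of $e$ is the array whose entry $(i,z)$ is obtained by inserting the entry of $x_e$ into the entry of $y_e$, as block number $\iota_e(i,z)$.

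For fixed $\iota_e$, this is a bijection between pairs of signatures and labels. Hence the label is uniform and independent of $\iota_e$. Its entries have length at most $G$, so the number $\Lambda_h$ of possible labels is at most $K^{rNG}\le p^{rG}$.

We also give $e$ a uniform *bucket* among $b_h=\lceil w/(\Gamma\Lambda_h)\rceil$ possibilities. A *group* consists of all wires with the same level, label and bucket.

The shuffle sends each wire to every server at distance at most $H\theta$ from its label. A server that receives one wire of a group therefore receives the whole group. Every host of $x_e$ or $y_e$ receives $e$, since the label contains both signatures.

Two wires $e\ne e'$ of a group *clash in column $i$* if $\iota_e(i,z)=\iota_{e'}(i,z)$ for more than $\theta$ values of $z$. The next lemma plays the role of the mismatched products in Section 3.1.

**Lemma 3.4.** *If two wires $e\ne e'$ of a group do not clash in column $i$, then every host of $x_e$ in column $i$ also hosts $y_{e'}$.*

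*Proof.* Entry $(i,z)$ of $x_e$ is block $\iota_e(i,z)$ of the corresponding entry of the common label. Entry $(i,z)$ of $y_{e'}$ consists of all blocks except $\iota_{e'}(i,z)$. So the first is contained in the second for all but at most $\theta$ values of $z$. If $x_e$ has level $h$, a host of $x_e$ in column $i$ is thus at distance at most $(H-h)\theta+\theta$ from the signature of $y_{e'}$. This is the threshold for level $h-1$. ∎

Call a wire *bad* if it clashes with some other wire of its group in more than $d$ columns, and *good* otherwise. A server that receives a wire can tell whether it is bad.

**The broadcast rounds.** We establish the following invariant, level by level.

> For every original gate $v$ of level $h$, there is a polynomial $F_v\in\mathbb F_Q[X]$ of degree at most $dhD^h$ with $F_v(0)=\mathrm{val}(v)$. Every host of $v$ in column $i$ knows $F_v(i)$.

All these degrees are less than $r$. By interpolation there are public coefficients $\mu_i$ such that $F(0)=\sum_{i=1}^r\mu_iF(i)$ for every $F$ of degree less than $r$. The leaders of a gate can therefore make its value public by broadcasting one word each.

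A gate of level 0 has no incoming wires. Its value is public, and we take $F_v$ to be constant. We pass from level $h-1$ to level $h$ in three rounds.

*Round 1.* Make public the value of every gate of level $h-1$ that has an out-proxy. Use this constant as the polynomial of each of its out-proxies.

*Round 2.* For every bad wire $e$ entering level $h$, make $\mathrm{val}(y_e)$ public. For every group $\mathcal G$ entering level $h$, make public the sum
$$P_{\mathcal G}=\sum_{e\in\mathcal G}\mathrm{val}(y_e).$$
To do so, each server in column $i$ adds up $\mu_iF_{y_e}(i)$ over the wires $e\in\mathcal G$ whose source it leads, and broadcasts the result if there is such a wire. At most $r2^N$ servers speak for a group. Indeed, each entry of a source begins with either the first or the second block of the corresponding entry of the label.

We now attach a polynomial $F_e$ to each wire. For a bad wire it is the public constant $\mathrm{val}(y_e)$. For a good wire $e\in\mathcal G$, let $J(e,e')$ be the set of columns in which $e$ and $e'$ clash, and put
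$$F_e(X)=P_{\mathcal G}-\sum_{e'\in\mathcal G\setminus\{e\}}F_{y_{e'}}(X)\prod_{i\in J(e,e')}\Big(1-\frac Xi\Big).\tag{3}$$
Then $F_e(0)=\mathrm{val}(y_e)$, and $F_e$ has degree at most $d(h-1)D^{h-1}+d$.

Every host of $x_e$ in column $i$ can evaluate (3) at $X=i$. If $i\in J(e,e')$, the term for $e'$ vanishes. Otherwise the server hosts $y_{e'}$ by Lemma 3.4, and knows $F_{y_{e'}}(i)$.

For each port, add the polynomials of the wires entering it. A host of a gate has received all its incoming wires, so it knows these *port polynomials* at its own column.

*Round 3.* The leaders of each in-proxy of level $h$ make its port sums public. Add these constants to the port polynomials of the original gate.

Finally, let $F_v$ be $\Phi_v$ applied to the port polynomials of $v$. Then $F_v(0)=\mathrm{val}(v)$, and each host can compute its own evaluation. The degree is at most $D\big(d(h-1)D^{h-1}+d\big)\le dhD^h$. This proves the invariant.

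At level $H$, set $V_s(v)=\mu_iF_v(i)$ if $s$ is the leader of $v$ in column $i$, and $V_s(v)=0$ otherwise. The servers now share the output, whatever the random choices were.

**Analysis of the load.** A fixed symbol occurs in a given entry of a label with probability at most $G/K$, independently for different entries. So a given wire reaches a given server with probability at most
$$\rho=\binom N{H\theta}(G/K)^{N-H\theta}.$$

Let $X_s$ be the number of wires that server $s$ receives. Wires with no common gate have independent labels, and each wire has a gate in common with at most $4p\Delta$ wires. Thus $\operatorname{Var}X_s\le4p\Delta w$, and
$$\mathbb E\max_sX_s\le\rho w+\Big(\sum_s\operatorname{Var}X_s\Big)^{1/2}=\rho w+O(pw^{3/4})=\rho w+O(w/p),\tag{4}$$
because $w\ge p^8$. The $O(\sqrt w)$ words kept in order to announce the proxies are within this bound.

**Analysis of the volume.** There are at most $\sum_h\Lambda_hb_h\le H(w/\Gamma+p^{rG})$ groups. To count bad wires, consider two wires $e\ne e'$ entering level $h$.

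Suppose first that they have no common gate. They fall in the same group with probability $1/(\Lambda_hb_h)\le\Gamma/w$, and this event is independent of $(\iota_e,\iota_{e'})$. To clash in more than $d$ columns, $\iota_e$ and $\iota_{e'}$ must agree in at least $(d+1)(\theta+1)$ entries. By (2), this has probability at most $2^{rN}2^{-7rN}=\Gamma^{-2}$.

For each $e$, at most $2p\Delta$ wires $e'$ of the same level have a gate in common with $e$. Each has the same bucket as $e$ with probability $1/b_h\le\Gamma p^{rG}/w$.

Summing over all pairs, the expected number of bad wires is at most $w/\Gamma+2p\Delta\Gamma p^{rG}$.

A group costs $O(r2^N)$ words, a bad wire $O(r)$ words, and a proxy $O(pr)$ words. We have $r2^N\le\min(p,2^{2rN})$ and $2^{rN}\le p^r$. By the last condition in (2), the expected volume is therefore
$$O\big(w/2^{rN}+\sqrt w\,p^{(G+5)r}\big)=O(w/2^{rN}).\tag{5}$$

**Choosing the parameters.** For part (a), take $N=1$, $\theta=0$, $K=\lfloor p/r\rfloor$ and $g+1=2^{7HD^H}$. Since $d+1\ge r/(HD^H)$, the conditions (2) hold with $c=2(G+6)$. Here $\rho=G/K=O(r/p)$, so (4) and (5) give the claim.

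For part (b), fix the following constants, in this order:
$$\eta=\frac\delta{2H},\qquad g+1=2^{\lceil7HD^H/\eta\rceil},\qquad K=\lceil(2G)^{2/\delta}\rceil,\qquad r=\lceil2C\log K\rceil.$$
Take $N=\lfloor\log_K(p/r)\rfloor$ and $\theta=\lfloor\eta N\rfloor$. Since $\theta+1>\eta N$, the conditions (2) hold for large $p$ with $c=2(G+6)r$. Moreover $K^N=\Theta(p)$, and so
$$\rho\le(2G)^NK^{-N+\delta N/2}\le K^{-(1-\delta)N}=O(1/p^{1-\delta}).$$
For large $p$ we also have $2^{rN}\ge K^{2CN}\ge p^C$.

If no gate has more than $\sqrt w$ incoming or outgoing wires, no proxy is created. This gives the last statement and completes the proof of Lemma 3.3. ∎

### 3.3 Acyclic Queries

We now prove Theorem 3.2 and the first case of Theorem 3.1. If $p$ is below a constant, we send everything to one server. If $\ell=1$, the servers broadcast their local counts. Otherwise, choose a prime $Q=n^{O(1)}$ larger than both $p$ and $a^2n^{k+2}$. A word then has $O(\log n)$ bits.

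We express the usual dynamic program on a join tree [18] as a circuit. Root the tree at $S_1$, and let $h_0$ be its height. For a tuple $t$ of a non-root atom $S_j$ or of its parent, let $\mathrm{key}_j(t)$ be the projection of $t$ on the variables that the two atoms share. An atom $S_j$ at depth $b$ contributes two kinds of gates.

- For every $t\in[n]^{a_j}$, there is a *tuple gate* on level $2(h_0-b)$. It has one port per child of $S_j$, and multiplies its port sums. The empty product is 1.
- If $j\ne1$, there is a *key gate* on the next level for every possible value of $\mathrm{key}_j$. It has one port, and its value is the port sum.

The holder of a tuple $t\in S_j$ creates the following wires. If $j\ne1$, one wire leads from the gate of $t$ to the key gate of $\mathrm{key}_j(t)$. For every child $S_{j'}$, one wire leads from the key gate of $\mathrm{key}_{j'}(t)$ to the corresponding port of $t$. There are at most $w=2\ell m$ wires. The depth is $2h_0$ and the degree is at most $\ell$.

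By induction, the gate of $t\in S_j$ counts the extensions of $t$ to the subtree of $S_j$. The gate of a root tuple $t\notin S_1$ has a port but no wires, so its value is 0. The values on the top level thus sum to $|q(I)|$, which is less than $Q$.

We apply Lemma 3.3, and then each server broadcasts $\sum_vV_s(v)$. Parts (a) and (b) of the lemma give the two cost bounds.

Finally, suppose that $q$ is connected and $I$ is a matching database. Every key then contains a variable, so each gate has at most $\ell\le\sqrt w$ incoming or outgoing wires. We may send each tuple to all destinations of the wires that it creates, which is an oblivious shuffle. ∎

### 3.4 Cyclic Queries

We prove the second case of Theorem 3.1. Counts multiply over connected components, so assume that $q$ is connected. As before, assume that $\ell\ge2$ and $p$ is large.

The difficulty is that closing a cycle needs an equality test, which has high degree. We test short fingerprints instead, and then find and remove the false positives.

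**Following a spanning tree.** A *position* is an attribute of an atom. Let $\mathcal E$ be the set of pairs of distinct positions that carry the same variable. Choose a tree on the atoms, rooted at $S_1$, in which adjacent atoms share a variable. For each tree edge, select one pair in $\mathcal E$ that joins its two atoms.

Let $q'$ be the query that enforces only the selected equalities. It is acyclic. On a matching database, each $t\in S_1$ has at most one *extension* to an answer of $q'$. The answers of $q$ correspond to the extensions that satisfy all the equalities in $\mathcal E$.

For a position $\pi$ and a public function $f:[n]\to\mathbb F_Q$, let $A_{\pi,f}(t)$ be $f$ applied to the value at $\pi$ in the extension of $t$. Let it be 0 if $t\notin S_1$ or $t$ has no extension. A copy of the circuit for $q'$ computes $A_{\pi,f}$: we multiply the polynomial of each tuple gate in the atom of $\pi$ by $f$ of that tuple's value at $\pi$.

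**Fingerprints.** Put $W=\lceil p^{\delta/2}\rceil$ and $u=\lceil(4C+2)/\delta\rceil$. Choose random functions $h_1,\dots,h_u:[n]\to[W]$, and let $f_{b,z}$ be the indicator of $h_b(\cdot)=z$. Define
$$\mathrm{pass}(t)=\prod_{(\pi,\pi')\in\mathcal E}\ \prod_{b=1}^u\ \sum_{z=1}^WA_{\pi,f_{b,z}}(t)\,A_{\pi',f_{b,z}}(t),$$
$$\mathrm{err}(t)=\mathrm{pass}(t)\sum_{(\pi,\pi')\in\mathcal E}\big(A_{\pi,\mathrm{id}}(t)-A_{\pi',\mathrm{id}}(t)\big)^2.$$

The value $\mathrm{pass}(t)$ is 1 if $t$ has an extension whose fingerprints agree on every pair in $\mathcal E$, and 0 otherwise. Call $t$ a *false positive* if it passes but gives no answer of $q$. The integer $\mathrm{err}(t)$ is nonnegative, and it is positive exactly for false positives. Also $\sum_t\mathrm{err}(t)\le a^2n^3<Q$.

Both functions are computed by one more level of gates, placed above $O(W)$ copies of the circuit for $q'$. These gates have $O(W)\le p$ ports and constant degree. The whole circuit has $O(mW)$ wires. Lemma 3.3(b), with parameters $\delta/2$ and $C+1$, shares its output within the required load and volume.

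**Removing the false positives.** Let $T=\lceil m/p^{C+1}\rceil$. The expected number of false positives is at most $mW^{-u}\le m/p^{2C+1}$. So there are more than $T$ of them with probability at most $p^{-C}$.

Fix an injection $\nu:[n]^{a_1}\to\mathbb F_Q$. Each server broadcasts its shares of
$$\sum_t\mathrm{pass}(t)\qquad\text{and}\qquad\sum_t\mathrm{err}(t)\,\nu(t)^b\quad(0\le b<2T).$$
By the Vandermonde determinant, at most one vector with at most $T$ nonzero entries has these $2T$ power sums. If there is one, let $\mathcal T$ be its support. The servers then broadcast their shares of $\mathrm{err}(t)$ for $t\in\mathcal T$, and check that
$$\sum_{t\in\mathcal T}\mathrm{err}(t)=\sum_t\mathrm{err}(t).$$

If the check succeeds, nonnegativity shows that $\mathcal T$ contains every false positive. We subtract their number from $\sum_t\mathrm{pass}(t)$ and obtain $|q(I)|$.

In every other case the servers broadcast the whole database. This happens only when there are more than $T$ false positives. The expected additional volume is $O(pT+mp^{-C})=O(m/p^C)$ words. ∎

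## 4 Lower Bounds

In this section, $c$ denotes a sufficiently large constant that depends on $q$.

### 4.1 What a Message Reveals

The proof in [4] considers the tuples that a message determines with certainty. We also need everything else to remain hard to predict. The following version of the density-restoring partition of [10] provides this.

**Lemma 4.1.** *Let $X$ be uniform over a finite family $\mathcal X$ of finite sets, and let $0<\gamma\le1/2$. Suppose that $\mathbb P(Y\subseteq X)\le\gamma^{2|Y|}$ for every set $Y$. Let $\mathrm{msg}$ be a function on $\mathcal X$ with at most $2^b$ values. Then $\mathcal X$ can be partitioned into parts on which $\mathrm{msg}$ is constant, each with a* core *contained in all its members, such that:*

1. *conditioned on any part, $\mathbb P(Y\subseteq X)\le\gamma^{|Y|}$ for every $Y$ disjoint from its core;*
2. *the core of the part containing $X$ has expected size at most $b/\log(1/\gamma)+2$.*

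*Proof.* Treat each value of $\mathrm{msg}$ separately. Let $\mathcal R$ be the family of sets with this value that have not yet been assigned to a part, and let $\mathcal R_Y$ consist of those containing $Y$. Choose an inclusion-maximal $Y$ with $|\mathcal R_Y|\ge\gamma^{|Y|}|\mathcal R|$. One exists, since the empty set qualifies. Make $\mathcal R_Y$ a part with core $Y$, and repeat. Maximality gives the first property.

When $Y$ is chosen, $|\mathcal R|\le\gamma^{-|Y|}|\mathcal R_Y|\le\gamma^{|Y|}|\mathcal X|$. For each message, apply this at the first moment when a core of size at least $\kappa$ is chosen. The size $Z$ of the core then satisfies $\mathbb P(Z\ge\kappa)\le2^b\gamma^\kappa$. Hence
$$\mathbb EZ\le\sum_{\kappa\ge1}\min(1,2^b\gamma^\kappa)\le\frac b{\log(1/\gamma)}+2,\tag{6}$$
which is the second property. ∎

### 4.2 Deciding without Broadcasts

**Theorem 4.2 (Lower Bound for Deciding).** *Let $q$ be connected with $\ell\ge2$, and let $m\ge cp$ and $n\ge m^5$. Consider an algorithm with no broadcast rounds, for matching databases with $m$ tuples per relation. Suppose that no server ever accepts when $q(I)=\emptyset$, and that otherwise some server accepts with probability at least $2/3$. Then $L=\Omega(M/p^{1/\tau^*})$.*

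The same bound follows for computing any projection of $q$ with no false answers, since a server can accept whenever it outputs something. The HyperCube algorithm [1, 4] matches it.

*Proof.* We regard each relation as an ordered list of $m$ rows. Choose $\mathbf a\in[n]^k$ and $i_1,\dots,i_\ell\in[m]$ uniformly. Independently for each $j$, let $S_j$ be a uniform ordered matching whose row $i_j$ is $\mathbf a_j$. Then $S_j$ by itself is a uniform ordered matching, independent of $i_j$. Fix the random bits so that the algorithm accepts with probability at least $2/3$ on this distribution.

A *cell* is an attribute of a row. It is a *join cell* if its variable occurs in another atom. Every row has a join cell, since $q$ is connected and $\ell\ge2$.

Take two cells for the same variable in different relations, not both in the planted rows $i_j$. They agree with probability at most $1/(n-1)$. Hence $\mathbf a$ is the only answer, except with probability at most $(am)^2/(n-1)$.

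Represent an ordered matching by its set of (cell, value) pairs. Any $y$ given pairs are all present with probability at most $(n-m)^{-y}$. For each server $s$ and each $j$, we can therefore apply Lemma 4.1, with $\gamma=\sqrt{2/n}$ and $b=L+1$, to the message about $S_j$. Call a cell *exposed to $s$* if it appears in the core.

We claim that if $s$ accepts $I$, then $I$ has an answer in which every row has an exposed cell. To see this, resample each relation independently and uniformly from its part, obtaining $I'$. An unexposed cell agrees with any given cell of another relation with probability at most $\gamma$. Since $(am)^2\gamma<1$, we can choose $I'$ with no such agreement.

Server $s$ receives the same messages on $I'$, so it accepts, and $I'$ has an answer. All join cells of this answer must be exposed. Exposed cells have the same values in $I$ and $I'$, so the same rows form an answer in $I$. This proves the claim.

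Let $f_j(t)$ be the probability that row $i_j$ has a cell exposed to $s$, given $\mathbf a_j=t$. Since $i_j$ is independent of $S_j$, Lemma 4.1 bounds the mean of $f_j$ by
$$\lambda=O\Big(\frac{L/\log n+1}m\Big).$$
Given $\mathbf a$, these events are independent for different $j$. By (1), they all occur with probability at most $\lambda^{\tau^*}$. A union bound over the servers gives
$$\frac23\le\frac{(am)^2}{n-1}+p\lambda^{\tau^*}.$$
Thus $L/\log n+1=\Omega(m/p^{1/\tau^*})$. The additive 1 is absorbed because $m\ge cp$. ∎

### 4.3 Listing with Broadcasts

**Theorem 4.3 (Lower Bound for Listing).** *Let $q$ be tree-like with all arities at least 2, and let $n=m\ge cp$. Consider an algorithm with any number of broadcast rounds and volume $B\le M/(cp)$. Suppose that on every matching database, the union of the servers' outputs is $q(I)$ with probability at least $2/3$. Then $L=\Omega(M/p^{1/\tau^*})$.*

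*Proof.* Let the relations be independent uniform matchings with $n$ tuples. The expected number of answers is $n^{k+\ell-a}=n$. There are never more than $n$, so there are always exactly $n$. Fix the random bits so that the algorithm succeeds with probability at least $2/3$.

A relation contains $y$ given tuples with probability at most $(n-y)!/n!\le(e/n)^y$. Fix a server $s$, and apply Lemma 4.1 to each of its $\ell$ messages. This time we regard a relation as a set of tuples, and take $\gamma=\sqrt{e/n}$. Call an answer *visible* if all its tuples lie in the cores.

Let $f_j(t)$ be the probability that $t$ lies in the core, given $t\in S_j$. Its mean is at most $\lambda=O((L/\log n+1)/n)$. By (1), the expected number of visible answers is
$$n^{k+\ell-a}\,\mathbb E\prod_jf_j(\mathbf a_j)\le n\lambda^{\tau^*}.$$

Let $Z_s$ be the number of answers output by $s$ that are not visible. Set $Z_s=0$ if $s$ outputs a false answer. Condition on the $\ell$ parts. The relations remain independent, and the output of $s$ now depends only on the board, which has at most $2^B$ possible contents.

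Consider a possible output with at least $\kappa$ members that do not lie within the cores. Distinct answers have no tuple in common. So this output can be correct only if $\kappa$ specific tuples outside the cores are all present, which has probability at most $\gamma^\kappa$. Hence $\mathbb P(Z_s\ge\kappa)\le2^B\gamma^\kappa$, and the calculation in (6) bounds $\mathbb EZ_s$.

Summing over the servers,
$$\frac{2n}3\le pn\lambda^{\tau^*}+p\Big(\frac B{\log(1/\gamma)}+2\Big).$$
For large $c$, the last term is at most $n/3$. Thus $\lambda=\Omega(p^{-1/\tau^*})$, and the theorem follows as before. ∎

### 4.4 Replication versus Broadcast Volume

We use the following theorem of Babai, Nisan and Szegedy [3]. Suppose that $\ell$ players are given a uniform $T\times\ell$ bit matrix, and that player $j$ sees every column except column $j$. Any deterministic blackboard protocol that finds the parity of the number of all-ones rows with probability at least $0.55$ uses $\Omega(T/4^\ell)-O(1)$ bits.

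**Theorem 4.4 (Lower Bound for the Tradeoff).** *Let $q$ be connected with $\tau^*>1$, let $n\ge m$, and let $1\le r\le p^{1-1/\tau^*}/800$. Consider an algorithm with an oblivious shuffle. Suppose that on every matching database with at most $m$ tuples per relation, it has expected load at most $rm/p$ tuples and computes $|q(I)|$ with probability at least $2/3$. Then*
$$B\ge m/2^{O(r)}-O(1).$$

*Proof.* Choose a uniform $k$-dimensional matching $\mathbf a^1,\dots,\mathbf a^m\in[n]^k$, and independent uniform bits $\xi_{ij}$. Put $\mathbf a^i_j$ in $S_j$ when $\xi_{ij}=1$. Since $q$ is connected,
$$|q(I)|=\sum_i\prod_j\xi_{ij}.$$

Let $\mathcal D_j(t)$ be the set of destinations of a tuple $t$ of $S_j$. Let $\lambda$ be the maximum, over $s$ and $j$, of the fraction of $t\in[n]^{a_j}$ with $s\in\mathcal D_j(t)$. It depends only on the algorithm's random bits. For fixed random bits, the expected load on our distribution is at least $\lambda m/2$ tuples. Therefore $\mathbb E\lambda\le2r/p$, and $\lambda\le20r/p$ with probability at least $0.9$.

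Call $\mathbf a$ *scattered* if
$$\bigcap_j\mathcal D_j(\mathbf a_j)=\emptyset\qquad\text{and}\qquad\sum_j|\mathcal D_j(\mathbf a_j)|\le800\ell r.$$
Suppose that $\lambda\le20r/p$. By (1), a uniform $\mathbf a$ violates the first condition with probability at most $p(20r/p)^{\tau^*}\le1/40$. By Markov's inequality, it violates the second with probability at most $1/40$. So with probability at least $0.9$, at least half of the $\mathbf a^i$ are scattered.

Given the random bits and the $\mathbf a^i$, consider the error probability over $\xi$. Its mean is at most $1/3$, so it exceeds $0.45$ with probability less than $0.75$. Since $0.1+0.1+0.75<1$, we can fix the random bits and the $\mathbf a^i$ so that the error is at most $0.45$ and at least $m/2$ of the $\mathbf a^i$ are scattered.

Now assign each server to one of $\ell$ players at random. Call $i$ *hidden* if, for every $j$, no server of player $j$ belongs to $\mathcal D_j(\mathbf a^i_j)$. A scattered $\mathbf a^i$ involves at most $800\ell r$ servers, and each of them misses one of its tuples. So $i$ is hidden with probability at least $\ell^{-800\ell r}$.

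Fix an assignment with $T\ge(m/2)\ell^{-800\ell r}$ hidden indices. Fix the bits $\xi_{ij}$ of all other indices so that the error remains at most $0.45$. Player $j$ can now simulate its servers without seeing column $j$ of the remaining $T\times\ell$ matrix. The broadcasts, followed by the parity of the count, form a protocol of $B+1$ bits for the problem of [3]. Hence $B\ge\Omega(T/4^\ell)-O(1)$. ∎

### 4.5 Discussion

**Path queries.** Take $L_k$ with $k\ge3$ on matching databases, where $m$ is a large enough polynomial in $p$. Allow a broadcast volume of $O(M/p^2)$. Listing then needs load $\Omega(M/p^{1/\lceil k/2\rceil})$, while counting needs only $O(M/p^{1-\delta})$. The speedup exponent for listing tends to 0 as the path grows, and the exponent for counting stays arbitrarily close to 1.

**Replication rate.** Let $q$ be connected and acyclic with $\tau^*>1$, and take matching databases with $n=m=p^{c\lceil\log p\rceil}$. By Theorems 3.2 and 4.4, an oblivious shuffle permits counting with volume $O(M/p)$ at load $O((M/p)\log p)$, and at no asymptotically smaller load. The HyperCube algorithm pays a factor $p^{1-1/\tau^*}$ in place of $\log p$.

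## 5 Related Work

**Parallel query processing.** The HyperCube algorithm is due to Afrati and Ullman [1], and [4] proves that it is optimal for listing in one round without skew. Our use of Friedgut's inequality follows that proof. For arbitrary skew, [5] obtains load $\tilde\Theta(M/p^{1/\psi^*})$ for a parameter $\psi^*\ge\tau^*$, and names projections as an open question. Hu and Yi [11] count the answers of acyclic queries with load $O(M/p)$ in a constant number of rounds, each of which may move the whole input. Recent join algorithms [9] remain tuple-based. Our broadcasts are sums over unrelated tuples, so they fall outside that model.

**Coded communication.** Broadcasting a sum to receivers that each know all but one of its terms is the basic step of coded caching [14]. A similar step appears in the multiparty protocols of Pudlák, Rödl and Sgall [15]. In coded MapReduce [13], replication $r$ reduces communication by a factor of about $r$, which is optimal for the task of delivering values to reducers. We obtain an exponential factor because a value is moved only to a set of servers that hold it jointly. Our use of a distance threshold to reach polynomial input sizes is modeled on the graphs of Alon, Moitra and Sudakov [2], which were applied to coded caching in [17].

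**Secret sharing.** Representing a value by evaluations of a polynomial, and multiplying such representations locally, are ideas from [16] and [6]. Factors that vanish at the servers missing a term, as in (3), are used for share conversion by Cramer, Damgård and Ishai [7]. We need no privacy. What we add to these tools is a single hash-based placement under which shared values can follow wires that are unknown in advance, through any fixed number of levels.

**Sketching.** Kallaugher, Kapralov and Price [12] show that the fractional vertex covering number governs the sketch size for approximate subgraph counting in bounded-degree graphs. There one referee receives all the sketches. In our setting $p$ servers receive different messages, and Theorem 3.1 exploits the overlaps between them.

## 6 Conclusion

In one round, deciding a connected query without false positives is as expensive as listing its answers on matching databases. Short broadcasts change this. On large inputs they reduce the load for exact counting to nearly $M/p$, while the load for listing tree-like queries stays the same.

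Several questions remain. Our constants, including the exponent in the required input size, grow very quickly with the query, and the number of broadcast rounds grows with its depth. We do not know whether one broadcast round always suffices, as it does in Section 3.1. We also do not know whether Theorem 4.2 holds for two-sided error, or whether Theorem 4.4 holds for shuffles that send arbitrary bits. Finally, our algorithms do not cover cyclic queries on skewed data.
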